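# THE LIMITS OF PAIRWISE TESTS FOR HOMOGENEITY OF HIGH-DIMENSIONAL COVARIANCE MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract:** The homogeneity of $K$ high-dimensional covariance matrices is often tested by combining two-sample statistics over pairs of groups. We determine how far this construction can be improved, in the minimax sense, when the populations are Gaussian, the dimension $p$ is proportional to the group sizes, and the matrices differ in one unknown off-diagonal entry. The two-sample statistics may be arbitrary measurable functions, and their weighted sums may be combined by any semialgebraic rule of bounded complexity. For fixed $K$, the exact detection boundary of this class is that of the best single pair of groups. The screening term of Zheng, Lin, Guo and Yin attains it with a suitable threshold, whereas an unrestricted test detects squared signals that are smaller by a factor of up to $K-1$. For $K=p^{\kappa+o(1)}\to\infty$ groups of equal size, with $\kappa<1$, pairwise tests lose a factor of order $\min\{K,(K\log p)^{1/2}\}$, and we obtain their exact boundary for $\kappa\le1/3$. The lower bounds concern error probabilities and place no moment conditions on the statistics.

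*Key words and phrases:* Detection boundary, high-dimensional covariance matrix, minimax lower bound, multi-sample comparison, pairwise statistic, power enhancement.

## 1. Introduction

Equality of covariance matrices across groups is a working assumption of many multivariate procedures. In high dimensions, most of the testing theory concerns two groups. Li and Chen (2012) treated dense differences through the Frobenius norm. Cai, Liu and Xia (2013) treated sparse differences through the largest standardized entry, and proved that their test is rate optimal. Chen, Guo and Qiu (2019) studied detection boundaries for sparse and weak differences.

For more groups, it is natural to compute a two-sample statistic for each pair and combine the results, as in Schott (2007). Zheng, Lin, Guo and Yin (2020) took a weighted average of pairwise Frobenius statistics. They added a pairwise screening term for sparse alternatives, following the power enhancement principle of Fan, Liao and Yao (2015). They closed by discussing the best choice of weights and by proposing an extension to large $K$. Both questions are part of a broader one: how much power can be gained by changing the weights, the two-sample statistics and the rule that combines them?

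The closest lower bounds known to us do not answer this question. Vuursteen et al. (2023) obtained rates for combining real-valued statistics from independent studies, under moment and Hölder conditions. Pairwise statistics share samples, so they are not independent. Sums of pairwise statistics are functions of coordinate degree two in the sense of Hopkins (2018) and Kunisky (2024). That theory bounds the mean of a statistic relative to its null second moment, and does not bound the power of a test that thresholds it. Diakonikolas et al. (2025) emphasized this distinction and proved lower bounds for threshold tests in non-Gaussian component analysis. Their statistics are low-degree polynomials in the data, which excludes screening indicators.

This paper makes three contributions, all for Gaussian populations that differ in a single off-diagonal covariance entry, with dimension proportional to the group sizes.

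(i) For fixed $K$, we find the exact detection boundary of tests assembled from any prescribed family of subsets of groups, under a combination rule of bounded complexity. It equals the boundary of the best single subset. In particular, evidence from different pairs does not accumulate on this scale.

(ii) For a growing number of equal groups with $K\le p^{1-\epsilon}$, the detection rate of pairwise tests does not improve with $K$. We find the exact constant for $K\le p^{1/3}$.

(iii) A screening statistic that pools the groups before searching over entries attains the unrestricted boundary for fixed $K$, and the unrestricted rate in the setting of (ii).

Section 2 defines the class of tests and states the results. Section 3 evaluates the boundaries in several designs, and Section 4 concludes. All proofs are in the Supplementary Material that follows.

## 2. Testing homogeneity through comparisons of a few groups

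### 2.1 The class of tests

For $k\in[K]=\{1,\ldots,K\}$, let $\mathbf X_k$ be a sample of size $n_k$ from a $p$-dimensional population with unknown mean and positive definite covariance matrix $\boldsymbol\Sigma_k$. The samples are independent, and $n=K^{-1}\sum_kn_k$. The null hypothesis is
$$H_0:\boldsymbol\Sigma_1=\cdots=\boldsymbol\Sigma_K,$$
with the common value unknown.

Let $\mathcal S$ be a nonempty family of nonempty subsets of $[K]$. A statistic is *$\mathcal S$-additive* if it has the form
$$F=\sum_{S\in\mathcal S}f_S(\mathbf X_k:k\in S),$$
where the $f_S$ are arbitrary real measurable functions. For a positive integer $b$, let $\mathcal T(\mathcal S,b)$ consist of the tests
$$\phi=I\{(F_1,\ldots,F_b)\in\mathcal R\}.\tag{2.1}$$
Here $F_1,\ldots,F_b$ are $\mathcal S$-additive, and membership of $\mathcal R\subset\mathbb R^b$ is determined by the signs of $b$ polynomials of degree at most $b$. The functions and polynomials may depend on $p$, the sample sizes and the class of alternatives. Some restriction on $\mathcal R$ is necessary, because one real number can encode an entire sample.

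Write $\mathcal S_r$ for the family of all subsets of size $r$. We call the members of $\mathcal T(\mathcal S_2,b)$, with $b$ fixed, *pairwise tests*. They include weighted sums of any two-sample statistics, and the Fisher, Cauchy and Bonferroni combinations of any two-sample p-values, with nonrandom critical values. For fixed $K$, the weights may also be rational functions, of bounded degree, of a bounded number of two-sample statistics. The class $\mathcal T(\mathcal S_K,1)$ contains every nonrandomized test.

**Remark 1.** The test of Zheng et al. (2020) belongs to $\mathcal T(\mathcal S_2,3)$ for all prespecified weights and thresholds. In their notation, take $F_1=T_{K1}-\hat\mu_{K1}-\hat\mu_K-z_{1-\alpha}\hat\sigma_K$, and let $F_2$ count the pairs flagged by screening. The decision depends only on the signs of $F_1$, $F_1+K_0$ and $F_2$. The term $\hat\sigma_K$ is also $\mathcal S_2$-additive. It is a constant multiple of $\operatorname{tr}\mathbf S^2-(\operatorname{tr}\mathbf S)^2/(Kn-K)\ge0$, where $\mathbf S$ is the pooled sample covariance matrix.

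We next define the tests used for the upper bounds. For an entry $j=(\ell,\ell')$ with $\ell\le\ell'$, let $s_{kj}$ be the sample covariance in group $k$, and put
$$\hat\theta_{kj}=n_k^{-1}\sum_{i=1}^{n_k}\{(x_{k\ell i}-\bar x_{k\ell})(x_{k\ell'i}-\bar x_{k\ell'})-s_{kj}\}^2 .$$
The homogeneity statistic of Cochran (1954) for the groups in $S$ is
$$\hat Q_{Sj}=\min_{t\in\mathbb R}\sum_{k\in S}n_k(s_{kj}-t)^2/\hat\theta_{kj}.$$
Define
$$\psi_{\mathcal S}=I\Big\{\max_{S\in\mathcal S}\max_j\hat Q_{Sj}>2\log(p^2|\mathcal S|)+\sqrt{\log p}\Big\}.\tag{2.2}$$
This test thresholds the number of flagged subsets, so it belongs to $\mathcal T(\mathcal S,1)$. When $|S|=2$, $\hat Q_{Sj}$ is the entrywise statistic of Cai, Liu and Xia (2013). Thus $\psi_{\mathcal S_2}$ is the screening indicator of Zheng et al. (2020), with the threshold in (2.2).

### 2.2 Detection boundaries

We use the first of the following assumptions together with one of the other two.

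(A1) The populations are Gaussian, $p\to\infty$ and $p/n\to c_0\in(0,\infty)$.

(A2) The number $K$ is fixed, and $n_k/n\to a_k>0$ for each $k$.

(A3) All $n_k$ equal $n$, $K\to\infty$ and $\log K/\log p\to\kappa\in[0,1)$.

We set $\kappa=0$ under (A2) and $a_k=1$ under (A3). For $j=(\ell,\ell')$, write $\theta_j(\boldsymbol\Sigma)=\sigma_{\ell\ell}\sigma_{\ell'\ell'}+\sigma_{\ell\ell'}^2$. If $\ell<\ell'$, let $\mathbf E_j$ have ones at $(\ell,\ell')$ and $(\ell',\ell)$ and zeros elsewhere. For a *profile* $v\in\mathbb R^K$, let $\mathcal A(v)$ consist of the positive definite tuples
$$\boldsymbol\Sigma_k=\boldsymbol\Sigma+v_k\{\theta_j(\boldsymbol\Sigma)\log p/n\}^{1/2}\mathbf E_j,\qquad k\in[K],\tag{2.3}$$
where $\boldsymbol\Sigma$ is any positive definite matrix and $j$ is any off-diagonal entry. The signal visible within a subset $S$ is
$$Q_S(v)=\min_{t\in\mathbb R}\sum_{k\in S}a_k(v_k-t)^2 .$$

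The risk of a test against a class $\mathcal A$ is
$$R(\phi,\mathcal A)=\sup_{H_0}\mathrm E\phi+\sup_{\mathcal A}\mathrm E(1-\phi).$$
A test that ignores the data has risk one.

**Theorem 1.** *Under (A1) and (A2), fix $\mathcal S$, $b$ and $v$.*

*(i) If $\max_{S\in\mathcal S}Q_S(v)<4$, then $\inf_{\phi\in\mathcal T(\mathcal S,b)}R\{\phi,\mathcal A(v)\}\to1$.*

*(ii) If $\max_{S\in\mathcal S}Q_S(v)>4$, then $R\{\psi_{\mathcal S},\mathcal A(v)\}\to0$.*

The main assertion is (i), which holds even when the profile is known. It cannot follow from a total variation bound for the full data, because the hypotheses are consistently distinguishable whenever $Q_{[K]}(v)>4$. Nor is it enough that each subset looks null on its own, since a test in (2.1) uses the joint law of the statistics.

When $K$ grows, we measure heterogeneity by the variance of the profile. Let
$$\mathcal A^*(x)=\bigcup\Big\{\mathcal A(v):\ \sum_kv_k=0,\ \ K^{-1}\sum_kv_k^2\ge x\Big\},$$
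and define
$$x_r(\kappa)=\begin{cases}2\big(\sqrt{2/r+\kappa}-\sqrt\kappa\big)^2,&0\le\kappa\le2/(3r),\\[2pt] 2/r-\kappa,&2/(3r)<\kappa<2/r.\end{cases}$$

**Theorem 2.** *Under (A1) and (A3), fix $b$, $r\ge2$ and $x>0$, and suppose that $\kappa<2/r$.*

*(i) If $x<x_r(\kappa)$, then $\inf_{\phi\in\mathcal T(\mathcal S_r,b)}R\{\phi,\mathcal A^*(x)\}\to1$.*

*(ii) If $r$ is even and $x>2(\sqrt{2/r+\kappa}-\sqrt\kappa)^2$, then $R\{\psi_{\mathcal S_r},\mathcal A^*(x)\}\to0$.*

For pairwise tests, the critical value of $x$ is therefore of constant order for every $\kappa<1$. For $\kappa\le1/3$, it equals $2(\sqrt{1+\kappa}-\sqrt\kappa)^2$.

**Remark 2.** The curve $x_r$ is a reparametrization of the sparse-mixture boundary of Ingster (1997) and Donoho and Jin (2004), for $K$ signals among $Kp^{2/r}$ normal means.

**Remark 3.** The lower bounds use only matrices close to the identity. They remain valid if both hypotheses are restricted to $\max_k\|\boldsymbol\Sigma_k-\mathbf I\|\le\epsilon$, for any fixed $\epsilon>0$, where $\|\cdot\|$ is the operator norm. They also apply to any larger model, including the independent component model of Zheng et al. (2020).

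### 2.3 Power comparison

Under (A1) and (A2), let $v$ be nonconstant and consider the profiles $tv$. By Theorem 1, the critical value of $t^2$ is $4/\max_{k<l}Q_{\{k,l\}}(v)$ for pairwise tests and $4/Q_{[K]}(v)$ for unrestricted tests. Denote the ratio of these values by $L(v)$.

**Corollary 1.** *Under (A1) and (A2), $1\le L(v)\le K-1$, and the supremum over designs and profiles is $K-1$. For equal sample sizes, $\max_vL(v)=2\lfloor K^2/4\rfloor/K$.*

For growing $K$, the unrestricted benchmark follows from standard chi-squared calculations.

**Proposition 1.** *Under (A1) and (A3), let $\rho=K^{-1}+(K\log p)^{-1/2}$. The test that rejects when*
$$\max_j\hat Q_{[K]j}>K+8K\rho\log p$$
*has risk tending to zero against $\mathcal A^*(20\rho)$. The infimum of the risk over all tests tends to one against $\mathcal A^*(\rho/5)$.*

Together, Theorem 2 and Proposition 1 show that pairwise tests lose a factor of order $1/\rho\asymp\min\{K,(K\log p)^{1/2}\}$ in squared signal.

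**Remark 4.** For fixed $K$, the loss is removed by screening with $\max_j\hat Q_{[K]j}$ in place of the pairwise maximum. Since $\hat Q_{[K]j}\ge\hat Q_{\{k,l\}j}$, the modified test rejects whenever the original one does at the same common threshold. Under (A1) and (A2), its size changes by $o(1)$ if that threshold is at least $4\log p+\sqrt{\log p}$.

## 3. Numerical illustrations

The following values come from the limiting formulas. They are not simulation results.

*Scenario 1.* Take four equal groups and $v=(t,t,-t,-t)$. Then $Q_{[4]}=4t^2$, and the best pair has $Q_S=2t^2$. For $1<t^2<2$, pooled screening has vanishing risk, while no pairwise test is asymptotically better than guessing.

*Scenario 2.* Take three groups in the proportions $29:137:35$ of the breast cancer example of Zheng et al. (2020). Let $v_2=0$ and $v_k=(a_k^{-1}+a_2^{-1})^{1/2}$ for $k=1,3$. Then $Q_{\{1,2\}}=Q_{\{2,3\}}=1>Q_{\{1,3\}}$, and (S.5) below gives $L(v)\ge338/201>1.68$.

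*Scenario 3.* Under (A3), the pairwise boundary for $x$ is $4$, $1$ and $2/3$ at $\kappa=0$, $1/8$ and $1/3$, respectively. At $\kappa=1/2$, it lies between $0.5$ and $0.536$, while the unrestricted boundary is $p^{-1/4+o(1)}$.

## 4. Concluding remarks

Against a single discrepant entry in the Gaussian model, pairwise screening already attains the best boundary available to pairwise tests, for fixed $K$ and for up to $p^{1/3}$ equal groups. Better weights or better two-sample statistics cannot move that boundary. It does move when the groups are pooled within each entry before the search over entries.

Several cases remain open. For $1/3<\kappa<1$, we determine the pairwise rate but not the constant, and we do not treat $\kappa\ge1$. The upper bounds are proved only for Gaussian populations. Finally, a test calibrated by resampling all groups jointly need not have the form (2.1).

## Supplementary Material

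### S1. Two preliminary lemmas

We use Warren's (1968) theorem in the form given by Goldberg and Jerrum (1995). If $m\ge q$, then $m$ real polynomials of degree at most $b$ in $q$ variables take at most $(8ebm/q)^q$ sign vectors in $\{-,0,+\}^m$.

**Lemma S1.** *Fix $\mathcal R$ as in (2.1) and a linear space of dimension at most $V\ge1$ of functions on a set of $N$ points. As $F_1,\ldots,F_b$ range over this space, there are at most $(8ebN)^{bV}$ distinct functions $I\{(F_1,\ldots,F_b)\in\mathcal R\}$.*

*Proof.* We may assume that the dimension is exactly $V\le N$. The function is determined by the signs of $bN$ polynomials in the $bV$ coefficients of $F_1,\ldots,F_b$. $\square$

Put $D=\lfloor p/\log^2p\rfloor$ and $d=D^2=p^{2-o(1)}$. Identify $\mathbb R^d$ with the $D\times D$ matrices, and denote its standard basis by $e_1,\ldots,e_d$. An *array* $Y$ has rows $Y_1,\ldots,Y_K\in\mathbb R^d$. Define $\mathcal T(\mathcal S,b)$ for arrays by putting $Y_k$ in place of $\mathbf X_k$. For two random arrays, let
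$$\operatorname{Adv}(Y^0,Y^1)=\sup_{\phi\in\mathcal T(\mathcal S,b)}|\mathrm E\phi(Y^1)-\mathrm E\phi(Y^0)|.$$
This is at most their total variation distance. For a $D\times D$ matrix $B$, put
$$\boldsymbol\Sigma(B)=\begin{pmatrix}\mathbf I_D&B\\B^T&\mathbf I_D+B^TB\end{pmatrix}\oplus\mathbf I_{p-2D}.$$

**Lemma S2.** *Assume (A1) and either (A2) or (A3), and fix $\zeta>0$. Let $B$, $v$, $J$ and $N_1,\ldots,N_K$ be independent. Suppose that $K\|B\|^2\log p\to0$ in probability, $\max_k|v_k|$ is bounded, $J$ is uniform on $[d]$, and each $N_k$ is standard Gaussian in $\mathbb R^d$. Put*
$$Y_k^0=\sqrt nB+\{(1+\zeta)a_k\}^{-1/2}N_k,\qquad Y_k^1=Y_k^0+v_k\sqrt{\log p}\;e_J .$$
*Form the tuple (2.3) from $\boldsymbol\Sigma(B)$, $v$ and the entry $j$ occupied by cell $J$ of $B$. If it lies in $\mathcal A$ with probability tending to one, then*
$$\inf_{\phi\in\mathcal T(\mathcal S,b)}R(\phi,\mathcal A)\ge1-\operatorname{Adv}(Y^0,Y^1)-o(1).$$

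*Proof.* Let $Z_k$, $Z_k'$ and $Z_k''$ be independent standard Gaussian matrices, independent of everything else. Each has $n_k$ rows, and they have $D$, $D$ and $p-2D$ columns, respectively. We have $P(\|Z_k\|>\sqrt{n_k}+\sqrt D+t)\le e^{-t^2/2}$ (Davidson and Szarek, 2001). Hence, with probability tending to one, $\|Z_k\|^2\le(1+\zeta)a_kn$ for all $k$. On this event, define
$$\Psi_k(Y_k)=\Big[Z_k,\ \ n^{-1/2}Z_kY_k+\Big\{\mathbf I-\frac{Z_kZ_k^T}{(1+\zeta)a_kn}\Big\}^{1/2}Z_k',\ \ Z_k''\Big],$$
and otherwise set $\Psi_k=0$.

Suppose that $Y_k=\sqrt nB_k+\{(1+\zeta)a_k\}^{-1/2}N_k$ for fixed $B_k$. Given $Z_1,\ldots,Z_K$ in the event above, the middle block is $Z_kB_k$ plus a standard Gaussian matrix. Thus the joint law of the $\Psi_k(Y_k)$ is within $o(1)$ in total variation of that of independent samples from $N\{0,\boldsymbol\Sigma(B_k)\}$, uniformly in the $B_k$.

For $Y^0$, all $B_k$ equal $B$, so these samples satisfy $H_0$. For $Y^1$, we have $B_k=B+\tau v_ke_J$, with $\tau=(\log p/n)^{1/2}$. Since $\theta_j\{\boldsymbol\Sigma(B)\}=1+O(\|B\|^2)$, the Frobenius distance between $\boldsymbol\Sigma(B_k)$ and the $k$th matrix of (2.3) is $O(\tau\|B\|+\tau^2)$. Both matrices tend to the identity in operator norm. The Kullback–Leibler divergence between the two joint laws is therefore
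$$O\{Kn(\tau^2\|B\|^2+\tau^4)\}=O(K\|B\|^2\log p+K\log^2p/n),$$
which tends to zero in probability. By Pinsker's inequality, the two mixtures differ by $o(1)$ in total variation.

Finally, each $\Psi_k$ acts on one row. Given the auxiliary matrices, $\phi\{\Psi_1(Y_1),\ldots,\Psi_K(Y_K)\}$ is thus an array test in $\mathcal T(\mathcal S,b)$. Averaging over these matrices, and bounding the suprema in the risk below by averages, proves the claim. $\square$

### S2. Proof of Theorem 1(i)

We prove a statement for an arbitrary random signal. Fix $K$ and a positive definite $K\times K$ matrix $\Gamma$. Let $Y$ have independent $N(0,\Gamma)$ columns, and let $W\in\mathbb R^d$ be random and independent of $Y$. Write $v\otimes W$ for the array with rows $v_kW$, and put
$$\Delta_p(v)=\operatorname{Adv}(Y,Y+v\otimes W),\qquad\mathcal U=\{v\in\mathbb R^K:\Delta_p(v)\to0\}.$$

**Proposition S1.** *Let $Z\sim N(0,\mathbf I_d)$ be independent of $W$, and suppose that the total variation distance between $Z$ and $Z+W$ tends to zero. If $v_S^T(\Gamma_{SS})^{-1}v_S<1$ for every $S\in\mathcal S$, then $v\in\mathcal U$.*

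The main step shows that if all but one of the vertices of a suitable box belong to $\mathcal U$, then so does the last. Its ingredients come from communication complexity: counting sign patterns (Alon, Frankl and Rödl, 1985) and retrieving a bit from a random table (Babai et al., 2003).

**Lemma S3.** *Let $T\subset[K]$ be contained in no member of $\mathcal S$, and let $v,w\in\mathbb R^K$ agree outside $T$. For $A\subset T$, let $v^A$ equal $w$ on $T\setminus A$ and $v$ elsewhere. If $v^A\in\mathcal U$ for all $A\ne T$, then $v\in\mathcal U$.*

*Proof.* The class of tests is closed under translations of the array. By conditioning, for any profile $z$ and any random array $H$ independent of $(Y,W)$,
$$\operatorname{Adv}(Y+H,\ Y+H+z\otimes W)\le\Delta_p(z).\tag{S.1}$$

Put $t=|T|$ and $\Delta_*=\max_{A\ne T}\Delta_p(v^A)$. Fix a test $\phi$ and an integer $m\ge2$. For each $c\in[m]^T$, take a copy $W_c$ of $W$ and a fair random sign $\varepsilon_c$, all independent of each other and of $Y$. For $u\in[m]^T$, define
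$$Y^u=Y+\sum_cv^{A(u,c)}\otimes W_c,\qquad A(u,c)=\begin{cases}\{k\in T:u_k=c_k\},&\varepsilon_c=1,\\ \emptyset,&\varepsilon_c=-1.\end{cases}$$

We have $A(u,c)=T$ exactly when $c=u$ and $\varepsilon_u=1$. Condition on the signs, and use (S.1) to remove, one at a time, all summands with $A(u,c)\ne T$. The conditional mean of $\phi(Y^u)$ is then within $m^t\Delta_*$ of $\beta_1=\mathrm E\phi(Y+v\otimes W)$ if $\varepsilon_u=1$, and of $\beta_0=\mathrm E\phi(Y)$ otherwise. Therefore
$$\tfrac12|\beta_1-\beta_0|\le m^t\Delta_*+\mathrm E\Big|m^{-t}\sum_u\varepsilon_u\phi(Y^u)\Big|.\tag{S.2}$$

Row $k$ of $Y^u$ depends on $u$ only through $u_k$ if $k\in T$, and does not depend on $u$ otherwise. Each $S\in\mathcal S$ omits an element of $T$. Hence, for an $\mathcal S$-additive $F$, the function $u\mapsto F(Y^u)$ is a sum of $t$ functions, each ignoring one coordinate. Such sums form a nonrandom space of dimension at most $tm^{t-1}$.

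By Lemma S1, the vector $\{\phi(Y^u)\}_u$ always lies in a nonrandom set of at most $\Pi=(8ebm^t)^{btm^{t-1}}$ binary vectors. By the maximal inequality for sums of random signs, the last term of (S.2) is at most $\{2\log(2\Pi)/m^t\}^{1/2}$. Thus
$$\Delta_p(v)\le2m^t\Delta_*+C_{b,t}(\log m/m)^{1/2}.$$
Let $p\to\infty$ and then $m\to\infty$. $\square$

*Proof of Proposition S1.* Let $\mathcal B=\{z:z^T\Gamma^{-1}z\le1\}$. We first show that $\mathcal B\subset\mathcal U$. For a nonzero $z\in\mathcal B$, put $s^2=z^T\Gamma^{-1}z$. The statistic $s^{-1}\sum_k(\Gamma^{-1}z)_kY_k$ is sufficient for testing $Y$ against $Y+z\otimes W$, and its two laws are those of $Z$ and $Z+sW$. These arise from $Z$ and $Z+W$ by multiplying by $s$ and adding independent $N\{0,(1-s^2)\mathbf I_d\}$ noise. So their total variation distance tends to zero.

Choose $\alpha\in(0,1)$ with $v_S^T(\Gamma_{SS})^{-1}v_S<\alpha^2$ for all $S\in\mathcal S$. Put $\epsilon=(1-\alpha)/2$ and
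$$\mathcal C_0=\operatorname{conv}(\alpha\mathcal B\cup\{v\}),\qquad\mathcal C=\mathcal C_0+\epsilon\mathcal B.$$
It suffices to show that $\mathcal C$ lies in the interior $\mathcal U^\circ$ of $\mathcal U$.

Suppose not. By compactness, there is a smallest $t\in(0,1]$ such that $t\mathcal C$ contains a point $z\notin\mathcal U^\circ$. The interior of $t\mathcal C$ lies in $\mathcal U^\circ$, so $z$ is a boundary point of $t\mathcal C$. Let $\xi\ne0$ be an outer normal at $z$, with support $T$. Write $z=t(z_0+\epsilon z_1)$, where $z_0\in\mathcal C_0$ and $z_1\in\mathcal B$. Then $z_0$ and $z_1$ maximize the inner product with $\xi$ over $\mathcal C_0$ and $\mathcal B$, respectively.

If $T\subset S$ for some $S\in\mathcal S$, the Cauchy–Schwarz inequality gives
$$\xi^Tv\le(\xi^T\Gamma\xi)^{1/2}\{v_S^T(\Gamma_{SS})^{-1}v_S\}^{1/2}<\alpha(\xi^T\Gamma\xi)^{1/2}=\max_{y\in\alpha\mathcal B}\xi^Ty.$$
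This forces $z_0\in\alpha\mathcal B$. Hence $z\in(\alpha+\epsilon)\mathcal B\subset\mathcal U^\circ$, a contradiction.

So $T$ is contained in no member of $\mathcal S$. The ellipsoid $t(z_0+\epsilon\mathcal B)$ lies in $t\mathcal C$ and has outer normal $\xi$ at $z$. Consider the box with opposite vertices $z$ and $z-\delta\operatorname{sign}(\xi)$. Every vertex other than $z$ is reached from $z$ in a direction whose inner product with $\xi$ is negative. For small $\delta>0$, these vertices lie in the interior of the ellipsoid, and hence in $\mathcal U^\circ$. They remain there under all small translations of the box. By Lemma S3, a neighborhood of $z$ lies in $\mathcal U$, which is again a contradiction. $\square$

*Proof of Theorem 1(i).* Choose $\lambda\in(0,2)$ with $\max_{S\in\mathcal S}Q_S(v)<\lambda^2$. In Lemma S2, let $B=\sigma n^{-1/2}N_0$, with $N_0$ standard Gaussian and $\sigma$ fixed. Then $\|B\|^2=O_P(\log^{-2}p)$, so the conditions of the lemma hold with $\mathcal A=\mathcal A(v)$. The columns of $Y^0$ are independent, with covariance matrix
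$$\Gamma=\sigma^2\mathbf 1\mathbf 1^T+\operatorname{diag}[\{(1+\zeta)a_k\}^{-1}].$$
By the Sherman–Morrison formula,
$$v_S^T(\Gamma_{SS})^{-1}v_S=\min_t\Big\{(1+\zeta)\sum_{k\in S}a_k(v_k-t)^2+t^2/\sigma^2\Big\}.$$
For small $\zeta$ and large $\sigma$, this is less than $\lambda^2$ for all $S\in\mathcal S$.

Put $\mu=\lambda\sqrt{\log p}$ and $W=\mu e_J$. The likelihood ratio of $Z+W$ to $Z$ is $\Lambda=d^{-1}\sum_i\exp(\mu Z_i-\mu^2/2)$. For $1<q\le2$, the inequality of von Bahr and Esseen (1965) gives
$$\mathrm E|\Lambda-1|^q\le Cd^{1-q}e^{q(q-1)\mu^2/2}=p^{(q-1)(q\lambda^2/2-2)+o(1)}.$$
This tends to zero when $q$ is close to one. Proposition S1, applied to $v/\lambda$, yields $\operatorname{Adv}(Y^0,Y^1)\to0$. Lemma S2 completes the proof. $\square$

### S3. Proof of Theorem 2(i)

In this section $\mathcal S=\mathcal S_r$, $P_0=N(0,1)$, and $Y^0$ is a standard Gaussian array. We generate the alternative by selecting among independent null samples. Rejection sampling from shared samples is used in a similar way for channel simulation by Harsha et al. (2010).

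**Lemma S4.** *Partition $[K]$ into blocks $I_l$. Let $G_l$ be a law with density $g_l$ relative to $P_0^{\otimes I_l}$, and let $M_l\ge1$ satisfy $G_l(g_l>M_l)\le p^{-2}$. Obtain $Y^1$ from $Y^0$ by replacing a uniformly chosen column with an independent draw from $\bigotimes_lG_l$. For fixed $\epsilon>0$, we have $\operatorname{Adv}(Y^0,Y^1)\to0$, uniformly over all such choices with $(\sum_lM_l)^r\le p^{2-\epsilon}$.*

*Proof.* For each block, draw $m_l=\lceil4M_l\log p\rceil$ independent standard Gaussian arrays of size $|I_l|\times d$. For $u\in\prod_l[m_l]$, let $Y^{(u)}$ be the array that uses copy $u_l$ in block $l$. Each $Y^{(u)}$ has the law of $Y^0$.

For each column $i$ and block $l$, inspect the copies in order. Accept a copy whose $i$th column is $z$ with probability $g_l(z)I\{g_l(z)\le M_l\}/M_l$, using fresh randomness each time. Let $U_l(i)$ be the first accepted index, or $1$ if there is none. Each trial succeeds with probability at least $1/(2M_l)$, so all trials fail with probability at most $p^{-2}$. An accepted column has law $G_l(\cdot\mid g_l\le M_l)$.

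The vector $U(i)$ depends only on the $i$th columns and their acceptance variables. This has two consequences. First, $U(1),\ldots,U(d)$ are independent, with a common law $\nu$. Second, the other columns of $Y^{(U(i))}$ are standard Gaussian and independent of its $i$th column. Hence, for every test $\phi$,
$$\Big|\mathrm E\phi(Y^1)-\mathrm E\,\frac1d\sum_{i=1}^d\phi(Y^{(U(i))})\Big|\le\frac{2K}{p^2},\qquad\mathrm E\phi(Y^0)=\mathrm E\sum_u\nu(u)\phi(Y^{(u)}).$$

For an $\mathcal S_r$-additive $F$, the function $u\mapsto F(Y^{(u)})$ is a sum of functions of at most $r$ coordinates. It lies in a nonrandom space of dimension at most
$$V=\Big(1+\sum_lm_l\Big)^r\le p^{2-\epsilon+o(1)}.$$
By Lemma S1, the random set $\{u:\phi(Y^{(u)})=1\}$ belongs to a nonrandom class $\mathcal D$ that induces at most $\Pi=(8ebd)^{bV}$ subsets on any $d$ points. Let $\nu_d$ be the empirical law of the $U(i)$. The Vapnik–Chervonenkis inequality (Devroye and Lugosi, 2001, Chapter 3) gives
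$$|\mathrm E\phi(Y^1)-\mathrm E\phi(Y^0)|\le\frac{2K}{p^2}+\mathrm E\sup_{A\in\mathcal D}|\nu_d(A)-\nu(A)|\le\frac{2K}{p^2}+2\Big\{\frac{2\log(2\Pi)}d\Big\}^{1/2}.$$
The right-hand side tends to zero. $\square$

*Proof of Theorem 2(i).*

*Step 1: the prior.* Choose $y,\zeta>0$ and $\eta\in(0,1)$ such that $x<(1-\eta)y$ and $y'=(1+\zeta)y<x_r(\kappa)$. Let the $v_k$ be independent, equal to $0$ with probability $\eta$, and otherwise uniform on $\{\pm\sqrt y\}$. Take $B=0$ in Lemma S2.

With $\tau=(\log p/n)^{1/2}$, the resulting tuple is $\mathbf I+\tau v_k\mathbf E_j$. It has the form (2.3) with baseline $\mathbf I+\tau\bar v\mathbf E_j$ and centered profile $(v_k-\bar v)/(1+\tau^2\bar v^2)^{1/2}$. By the law of large numbers, it lies in $\mathcal A^*(x)$ with probability tending to one.

After multiplication by $\sqrt{1+\zeta}$, the array $Y^0$ is standard Gaussian. The planted column of $Y^1$ has independent entries with law
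$$\eta P_0+(1-\eta)G,\qquad G=\tfrac12N(\mu,1)+\tfrac12N(-\mu,1),\qquad\mu^2=y'\log p.$$

*Step 2: levels of the likelihood ratio.* The density of $G$ relative to $P_0$ is $f(z)=e^{-\mu^2/2}\cosh(\mu z)$. Put $z_*=\mu+\sqrt{2\log K}$. Partition $[-z_*,z_*]$ into $A_0=\{f\le1\}$ and $A_h=\{2^{h-1}<f\le2^h\}$ for $h\ge1$, discarding null sets. There are $H=O(\log p)$ parts. Define
$$\pi_h=G(A_h),\qquad f_h=fI_{A_h}/\pi_h,\qquad\Lambda_h=2^h/\pi_h,$$
so that $f_h\le\Lambda_h$.

Replace the part of $G$ outside $[-z_*,z_*]$ by a multiple of $P_0$ with the same mass. This changes the law of the column by at most $2K\{1-\Phi(\sqrt{2\log K})\}=o(1)$ in total variation. Each entry now has density $\eta'+(1-\eta)\sum_h\pi_hf_h$, for some $\eta'\ge\eta$.

This law can be generated as follows. Independently for each group, draw a label $h$ with probability $\omega_h=(1-\eta)\pi_h+\eta'/H$. Declare the group *active* with probability
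$$q_h=(1-\eta)\pi_h/\omega_h\le H\pi_h/\eta.$$
An active group draws from $f_h\,dP_0$, and an inactive group draws from $P_0$. Let $K_h$ be the number of groups with label $h$, of which $s_h$ are active. By Markov's inequality, with probability at least $1-H/\log^2p$,
$$s_h\le K_hq_h\log^2p\quad\text{for all }h.\tag{S.3}$$

*Step 3: blocks.* Given the labels and the $s_h$, the active groups with label $h$ form a uniform subset of size $s_h$, independently over $h$. If $s_h\ge1$, generate this subset in two stages. First partition the $K_h$ groups uniformly at random into $s_h$ blocks whose sizes differ by at most one. Then activate one uniformly chosen member of each block. If $s_h=0$, use singleton blocks, with density one and $M_l=1$.

Condition on the labels, the $s_h$ and the partitions. The planted column now has a product law over the blocks. A block with label $h$ and $s_h\ge1$ has size $t\ge K_h/(2s_h)$ and density $g_l=t^{-1}\sum_{k\in I_l}f_h(z_k)$.

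Under this law, the active member contributes at most $\Lambda_h$ to the sum. Each inactive member satisfies $\mathrm E\exp(f_h/\Lambda_h)\le1+2/\Lambda_h$. By Chernoff's bound, the inactive members together contribute more than $2t+2\Lambda_h\log p$ with probability at most $p^{-2}$. We may therefore take $M_l=2+3\Lambda_h(\log p)/t$. On the event (S.3),
$$\sum_lM_l\le2K+6\log p\sum_{h:s_h\ge1}\frac{\Lambda_hs_h^2}{K_h}\le2K+\frac{6H^2\log^5p}{\eta^2}\,K\sum_h2^h\pi_h .$$

*Step 4: the exponent.* Since $f(z)\le e^{\mu|z|-\mu^2/2}$,
$$\sum_h2^h\pi_h\le1+2\int_{-z_*}^{z_*}f^2\,dP_0\le1+4e^{\mu^2}\Phi(\sqrt{2\log K}-\mu).$$
It follows that $\sum_lM_l\le p^{\gamma(y')+o(1)}$, where
$$\gamma(s)=\kappa+s-\tfrac12(\sqrt s-\sqrt{2\kappa})_+^2 .$$
The function $\gamma$ is strictly increasing, and substitution gives $\gamma\{x_r(\kappa)\}=2/r$. Thus $r\gamma(y')<2$, and Lemma S4 applies uniformly on (S.3). Averaging over the conditioning variables gives $\operatorname{Adv}(Y^0,Y^1)\to0$. Lemma S2 completes the proof. $\square$

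### S4. Proofs of Theorems 1(ii) and 2(ii)

Write $\sigma_{kj}$ for entry $j$ of $\boldsymbol\Sigma_k$, and put $\theta_{kj}=\theta_j(\boldsymbol\Sigma_k)$ and $\epsilon_n=n^{-(1+\kappa)/4}$.

**Lemma S5.** *Assume (A1) and either (A2) or (A3). For each entry $j$, there are independent standard normal variables $g_1,\ldots,g_K$, on an extended probability space, with the following property. With probability $1-O(p^{-3})$, uniformly in $j$ and the parameters,*
$$\big|\sqrt{n_k/\theta_{kj}}\,(s_{kj}-\sigma_{kj})-g_k\big|\le\epsilon_n,\qquad|\hat\theta_{kj}/\theta_{kj}-1|\le\epsilon_n\qquad\text{for all }k.$$

*Proof.* Work within one group, and standardize the two variables. Let $\varrho$ be their correlation, so that $\theta_{kj}=1+\varrho^2$. With $m=n_k-1$, the statistic $s_{kj}$ has the law of $\{(1+\varrho)C_1-(1-\varrho)C_2\}/(2m)$, where $C_1$ and $C_2$ are independent $\chi_m^2$ variables. By Komlós, Major and Tusnády (1976), each $C_i$ can be coupled with a standard normal $g$ so that
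$$P(|C_i-m-\sqrt{2m}\,g|>C\log m+t)\le Ce^{-t/C},$$
for an absolute constant $C$. This gives the first inequality outside an event of probability $O(p^{-4})$.

The statistic $\hat\theta_{kj}$ is a polynomial in sample moments of order at most four. Its coefficients are bounded, and its value at the population moments is $\theta_{kj}+O(1/n)$. Since $(1+\kappa)/4<1/2$, Markov's inequality with a sufficiently high moment gives the second inequality outside an event of probability $O(p^{-4})$. A union bound over $k$ finishes the proof. $\square$

On the event of Lemma S5, the triangle inequality gives, simultaneously for all $S$,
$$\hat Q_{Sj}^{1/2}=\{1+O(\epsilon_n)\}\{\chi_{Sj}+O(|S|^{1/2}\epsilon_n)\},\qquad\chi_{Sj}^2=\min_t\sum_{k\in S}\Big\{g_k+\sqrt{n_k/\theta_{kj}}\,(\sigma_{kj}-t)\Big\}^2.\tag{S.4}$$
The variable $\chi_{Sj}^2$ is chi-squared with $|S|-1$ degrees of freedom and noncentrality
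$$\lambda_{Sj}=\min_t\sum_{k\in S}n_k(\sigma_{kj}-t)^2/\theta_{kj}.$$
Under (2.3), we always have $\theta_{kj}\le2\theta_j(\boldsymbol\Sigma)$ at the discrepant entry. If the profile is bounded, then $\theta_{kj}/\theta_j(\boldsymbol\Sigma)\to1$ uniformly.

*Size.* In both theorems, $|S|$ is bounded and the threshold in (2.2) is $O(\log p)$. Under $H_0$, all $\lambda_{Sj}$ vanish. By (S.4), the chi-squared tail bound and a union bound,
$$\sup_{H_0}\mathrm E\psi_{\mathcal S}\le O(p^{-1})+(\log p)^{O(1)}\exp(-\tfrac12\sqrt{\log p})\to0.$$

*Power in Theorem 1(ii).* At the discrepant entry, $\lambda_{Sj}=\{Q_S(v)+o(1)\}\log p$. Hence $\hat Q_{Sj}/\log p\to Q_S(v)$ in probability, uniformly over $\mathcal A(v)$. The threshold is $\{4+o(1)\}\log p$, and the claim follows.

*Power in Theorem 2(ii).* The threshold is $\{4+2r\kappa+o(1)\}\log p$, and $4+2r\kappa<8$. If the range of $v$ is at least $6$, a set $S$ containing both extremes has $\lambda_{Sj}\ge9\log p$. The test then rejects with probability tending to one.

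Otherwise, $\max_k|v_k|\le6$, because $v$ is centered. Fix a small $\delta>0$ and put $h=\lceil\delta K\rceil$. Let $v_+$ and $v_-$ be the $h$th largest and $h$th smallest coordinates of $v$. Then
$$x\le K^{-1}\sum_k\{v_k-(v_++v_-)/2\}^2\le(v_+-v_-)^2/4+72\delta.$$

Since $h\to\infty$ and $\log h/\log p\to\kappa$, with probability tending to one at least $r/2$ of the top $h$ groups have $g_k\ge(\sqrt{2\kappa}-\delta)\sqrt{\log p}$. Likewise, at least $r/2$ of the bottom $h$ groups have $-g_k$ above this level. Let $S$ consist of $r/2$ groups of each kind. The contrast between the two halves gives
$$\chi_{Sj}\ge\sqrt{r\log p}\,\{\sqrt{x-72\delta}+\sqrt{2\kappa}-\delta-o(1)\}.$$
By assumption, $r(\sqrt x+\sqrt{2\kappa})^2>4+2r\kappa$. For small $\delta$, (S.4) shows that the test rejects with probability tending to one, uniformly over $\mathcal A^*(x)$. $\square$

### S5. Proofs of Corollary 1 and Proposition 1

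*Proof of Corollary 1.* Clearly $Q_{[K]}\ge Q_{\{k,l\}}=a_ka_l(v_k-v_l)^2/(a_k+a_l)$. The pairwise formula for a weighted variance gives
$$Q_{[K]}(v)=\sum_{k<l}\frac{a_k+a_l}{a_1+\cdots+a_K}\,Q_{\{k,l\}}(v).\tag{S.5}$$
The coefficients sum to $K-1$, which proves the upper bound. If $a_2=\cdots=a_K$ and $v=(0,1,\ldots,1)$, then
$$L(v)=\frac{(K-1)(a_1+a_2)}{a_1+(K-1)a_2},$$
which tends to $K-1$ as $a_1/a_2\to\infty$.

For equal sample sizes, normalize $v$ to have minimum $0$ and maximum $1$, so that $\max_{k<l}Q_{\{k,l\}}=1/2$. The convex function $Q_{[K]}$ attains its maximum over $[0,1]^K$ at a vertex, and this maximum is $\lfloor K^2/4\rfloor/K$. $\square$

*Proof of Proposition 1.* Put $u=K\rho\log p=\log p+\sqrt{K\log p}$. Since $\kappa<1$, we have $K\epsilon_n=o(u)$. Thus the approximation (S.4) shifts the threshold by only $o(u)$.

The bound $P(\chi_m^2>m+2\sqrt{mt}+2t)\le e^{-t}$ of Laurent and Massart (2000) gives $P(\chi_{K-1}^2>K+6u)\le p^{-3}$. Hence the size tends to zero. Under $\mathcal A^*(20\rho)$, the discrepant entry has $\lambda_{[K]j}\ge10u$. A chi-squared variable with noncentrality $10u$ and $K-1$ degrees of freedom has mean $K-1+10u$ and variance $O(K+u)=o(u^2)$. By Chebyshev's inequality and monotonicity in the noncentrality, the power tends to one.

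For the lower bound, apply Lemma S2 with $\mathcal S=\mathcal S_K$, $B=0$, $\zeta=1$ and independent $v_k$ uniform on $\{\pm\sqrt\rho/2\}$. As in Step 1 of Section S3, the tuple lies in $\mathcal A^*(\rho/5)$ with probability tending to one. With $w=\log p/K$, the standardized amplitude satisfies $\mu^2=(w+\sqrt w)/2\le\max(w,\sqrt w)$. Hence $\log\cosh(\mu^2)\le\min(\mu^2,\mu^4/2)\le w$. The chi-squared divergence of $Y^1$ from $Y^0$ is
$$\{\cosh^K(\mu^2)-1\}/d\le p/d\to0,$$
which completes the proof. $\square$
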